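# Near-Optimal Clusterings for Every k in One Linear-Size DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG-structured clustering can hold partitions that no single tree can hold together. We ask how large such a DAG must be to contain a $(1+\varepsilon)$-optimal $k$-clustering of $N$ points for every $k$. For $k$-means, $k$-median and $k$-center, the worst-case answer is $\Theta(N/\varepsilon)$ nodes and $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ parents per node. One construction attains both bounds in every metric space. For $k$-means, both lower bounds hold in Euclidean space. The size bound follows from a fact about flat clustering: near-optimal clusterings with geometrically growing costs contain only $O(N)$ distinct clusters in total, even though they need not be nested.

## 1 Introduction

A hierarchical clustering supplies a flat partition for every number of clusters $k$ while storing fewer than $2N$ sets. This economy costs accuracy, since good partitions for different $k$ may cross. For $k$-center, the best nested sequence of partitions can lose a factor approaching $3+2\sqrt2$ (Arutyunova and Röglin, 2022).

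Monath et al. (2021) propose replacing the tree with a directed acyclic graph (DAG) of clusters. Their algorithm, Llama, builds up to $O(N^2)$ nodes, and they control its size by capping the number of parents of each node. They prove that Llama recovers certain separated partitions that two tree algorithms miss.

That result compares algorithms. It leaves open what the structure itself can achieve. How many nodes, and how many parents per node, does a DAG need before the loss from nesting disappears? We know of no earlier work on this question.

**Contributions:** We determine both quantities up to constant factors. Every dataset has a DAG with $O(N/\varepsilon)$ nodes and at most $(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ parents per node that contains a $(1+\varepsilon)$-optimal partition for every $k$. Each bound is tight even when the other quantity is unrestricted. For $k$-center, the leading constant in the number of parents is tight too. Any flat $\rho$-approximation algorithm yields a DAG with ratio $(1+\varepsilon)\rho$ in polynomial time. We also show that Llama's worst-case ratio is bounded away from 1, whatever its linkage function.

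## 2 Clustering Structures

Let $X$ be a set of $N$ distinct points in a metric space $(M,d)$.

**Definition 1. (DAG-Structured Clustering (Monath et al., 2021))** *A DAG-structured clustering $\mathcal D$ is a family of nonempty subsets of $X$, called nodes, that includes $X$ and every singleton. The parents of a node are the minimal nodes strictly containing it. A partition $\mathcal H$ of $X$ is $\mathcal D$-consistent if $\mathcal H\subseteq\mathcal D$.*

Two sets *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*, and has fewer than $2N$ members. Trees are the laminar DAG-structured clusterings.

Fix a set $F\subseteq M$ of allowed centers and an exponent $z\in[1,\infty]$. A *solution* is a map $\sigma:X\to F$. Its *clusters* are its nonempty fibers, $|\sigma|$ is their number, and
$$\mathrm{cost}(\sigma)=\big\|\big(d(x,\sigma(x))\big)_{x\in X}\big\|_z .$$
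Points need not be assigned to their nearest center. The cost of a partition is the least cost of a solution that is constant on its blocks. We write $\mathrm{OPT}_k$ for the least cost of a solution with $|\sigma|\le k$, and assume these minima are attained.

The cases $z=1,2,\infty$ are $k$-median, $k$-means and $k$-center. The usual $k$-means objective is the square of this cost, which changes $\varepsilon$ by a constant factor. An instance is *Euclidean* if $M=F$ is a Euclidean space.

**Definition 2. (Price)** *The price of $\mathcal D$ is the least $\beta$ such that, for every $1\le k<N$, some $\mathcal D$-consistent partition with at most $k$ blocks has cost at most $\beta\,\mathrm{OPT}_k$.*

## 3 Building the DAG

### 3.1 Warmup: Nesting Two Solutions

For a set $Z$ of centers, let $\mathrm{nn}_Z$ send each point of $M$ to a nearest member of $Z$. Given a solution $\sigma$, the solution $\mathrm{nn}_Z\circ\sigma$ merges whole clusters of $\sigma$. If $c=\sigma(x)$, then
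$$d(x,\mathrm{nn}_Z(c))\le d(x,c)+d(c,Z)\le 2d(x,c)+d(x,Z).$$
Hence
$$\mathrm{cost}(\mathrm{nn}_Z\circ\sigma)\le \mathrm{cost}(\mathrm{nn}_Z)+2\,\mathrm{cost}(\sigma).\tag{1}$$
This is the nesting step of Lin et al. (2010). It loses little when $\sigma$ is much cheaper than $\mathrm{nn}_Z$. However, a tree whose levels are that far apart in cost serves the intermediate values of $k$ poorly.

### 3.2 Interleaving Trees

With $p$ parents available, we can distribute closely spaced cost levels among $p$ trees in turn.

> **Algorithm 1** INTERLEAVE
>
> **Input:** $X$, an integer $p\ge1$, a flat $\rho$-approximation algorithm.
>
> 1. Set $\alpha=(2p+2)^{1/p}$.
> 2. For each $k<N$, compute at most $k$ centers, of cost $a_k\le\rho\,\mathrm{OPT}_k$. Call $\lceil\log_\alpha a_k\rceil$ the *level* of $k$.
> 3. For each level $j$ that occurs, let $Z_j$ be the centers computed for the smallest $k$ of that level.
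> 4. Process these levels in increasing order. Set $\sigma_j=\mathrm{nn}_{Z_j}\circ\sigma_i$, where $i$ is the last earlier level with $i\equiv j \pmod p$. If there is none, set $\sigma_j=\mathrm{nn}_{Z_j}$.
>
> **Output:** all clusters of all $\sigma_j$, together with $X$ and the singletons.

### 3.3 Limiting the Number of Nodes

Counting each tree separately gives $O(pN)$ nodes. This is too large by a factor of $\log p$. As we show next, the trees are forced to repeat one another's clusters, although the algorithm does nothing to coordinate them.

## 4 Theoretical Analysis

### 4.1 Near-Optimal Clusterings Share Their Clusters

**Theorem 1.** *Let $\alpha>1$ and $\rho\ge1$. Suppose solutions $\sigma_1,\dots,\sigma_L$ and positive numbers $b_1,\dots,b_L$ satisfy*
$$\mathrm{cost}(\sigma_j)\le b_j\le\rho\,\mathrm{OPT}_{|\sigma_j|},\qquad b_{j+1}\ge\alpha b_j .$$
*Then these solutions have at most $114\,N\lceil\log_\alpha(257\rho)\rceil$ distinct clusters in total.*

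For example, take optimal $k$-means clusterings whose costs at least double from one to the next. They may have $\Theta(N^2)$ clusters counted with repetition, but only $O(N)$ different sets occur. No assumption on separation, dimension or aspect ratio is needed.

*Proof Sketch.* Clusters that are well isolated from the rest of the data form a laminar family. A constant fraction of the other clusters can be paired with nearby clusters. Pairs that are cheap to merge are charged to the drop in $k$ at a later level. Each remaining pair marks a radius at which balls around the lighter cluster gain substantial mass. For a cluster of size $w$, that radius stays expensive for only $O(\log w)$ doublings of the cost. Summing $(N/w)\log w$ over geometrically growing $w$ gives $O(N)$. The complete proof is in Appendix A.1.

### 4.2 Guarantee for the Algorithm

**Theorem 2.** *The output of Algorithm 1 has at most $p$ parents per node, $O\big(Np\log(2\rho)/\log(2p)\big)$ nodes, and price at most $\rho\beta_p$, where*
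$$\beta_p=\Big(1+\frac1p\Big)(2p+2)^{1/p}=1+\frac{\ln p+O(1)}{p}.$$

The proof is in Appendix A.2. Taking exact flat solutions and the least $p$ with $\beta_p\le1+\varepsilon$ gives the main upper bound.

**Corollary 1.** *For every $z\in[1,\infty]$ and $0<\varepsilon\le1$, every dataset has a DAG-structured clustering of price at most $1+\varepsilon$ with $O(N/\varepsilon)$ nodes. As $\varepsilon\to0$, each of its nodes has at most $(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ parents.*

For $k$-center with $X\subseteq F$, the 2-approximation of Gonzalez (1985) gives price $2+\varepsilon$ with $O(N/\varepsilon)$ nodes in polynomial time. The hierarchy of Dasgupta and Long (2005) has ratio 8.

### 4.3 How Many Parents Are Necessary

**Theorem 3.** *(a) Let $\alpha_p>1$ solve $\alpha=1+\alpha^{-p}$. There is a $k$-center instance on which, in every DAG of price less than $\alpha_p$, the singletons have more than $p$ parents on average.*

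*(b) For $0<\varepsilon<1/60$, there is a Euclidean instance with the following property for every $z\in[1,\infty]$. In every DAG of price at most $1+\varepsilon$, the singletons have at least $\frac1{20\varepsilon}\ln\frac1{60\varepsilon}$ parents on average.*

The proof is in Appendix B. Writing $u=\alpha_p-1$, we have $u\ge e^{-pu}$, so $u\ge(\ln p-\ln\ln p)/p$ for $p\ge3$. The best price that $p$ parents can guarantee for $k$-center is therefore
$$1+(1+o(1))\frac{\ln p}{p}.$$

**Corollary 2.** *There is a $k$-center instance on which Llama (Monath et al., 2021, Algorithm 1) has price at least $\alpha_2>1.46$ for every linkage function. There is a Euclidean instance on which its price exceeds $1.01$ for every linkage function and every $z$.*

*Proof.* Llama's first round creates at most $N$ pairs, and every later node is a union of these pairs. Each parent of a singleton is thus one of the pairs, so singletons have at most two parents on average. Apply Theorem 3 with $p=2$ and with $\varepsilon=0.01$. ∎

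### 4.4 How Many Nodes Are Necessary

**Theorem 4.** *Fix $z\in[1,\infty]$. For every sufficiently small $\varepsilon$, there are instances with arbitrarily large $N$ on which every DAG of price at most $1+\varepsilon$ has $\Omega(N/\varepsilon)$ nodes. For $z=2$ the instances are Euclidean.*

*Proof Sketch.* For $k$-center, disjoint copies of a small gadget suffice. For finite $z$, a solution could divide its centers unevenly among the copies. We prevent this by joining the copies along an expander, so that the number of centers forces almost all of them into the same one of $\Theta(1/\varepsilon)$ states. Each state in turn forces many clusters from its own induced matching of a hypercube. The complete proof is in Appendix C.

## 5 Related Work

**DAGs.** Pyramids (Diday, 1987), overlapping hierarchical clustering (Jeantet et al., 2020) and Llama construct overlapping cluster families. They do not give approximation guarantees for center-based objectives across all $k$.

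**Hierarchies.** Dasgupta and Long (2005), Plaxton (2006) and Lin et al. (2010) give constant ratios for nested sequences of partitions. The closest work is that of Arutyunova and Röglin (2022), who find the best such ratio for radius and diameter objectives. Our instance for Theorem 3 borrows their use of transversal partitions with rapidly growing block sizes. Nikoleit et al. (2026) prove a golden-ratio lower bound for $k$-median. All of these results concern a single hierarchy.

**Interleaved scales.** Splitting geometric scales into residue classes is familiar from contract scheduling (Bernstein et al., 2002) and tree covers (Bartal et al., 2019). Algorithm 1 combines that device with (1), and its price bound follows directly. The main new arguments here are the proofs of Theorems 1, 3 and 4.

**Stability.** Ostrovsky et al. (2006) show that clusters are well separated when removing a center is expensive. Fichtenberger et al. (2021) use a many-center form of this principle to bound changes of centers in a stream, up to factors polylogarithmic in $N$ and the aspect ratio. Lemma 1 below is a simple instance of the principle. Theorem 1 concerns exact equality of clusters as sets, and loses no such factors.

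## 6 Conclusion

A DAG that is only $O(1/\varepsilon)$ times larger than a tree can be within $1+\varepsilon$ of optimal at every granularity. Neither its size nor its number of parents can be reduced by more than a constant factor in general. Our Euclidean lower bounds use high dimension, and the best bounds in fixed dimension remain open. So do the optimal size for Euclidean $k$-median and the exact price for a fixed number of parents.

## A Upper Bounds

### A.1 Proof of Theorem 1

Split the indices into residue classes modulo $\lceil\log_\alpha(257\rho)\rceil$. It suffices to prove a bound of $114N$ under the assumption $b_{j+1}\ge257\rho\,b_j$. All norms below are $\ell_z$ norms.

Put $k_j=|\sigma_j|$, $k_{L+1}=0$ and $\Delta_j=k_j-k_{j+1}$. For $j<L$ we have $\mathrm{OPT}_{k_{j+1}}>256b_j$. So, for every $j$, a solution of cost at most $256b_j$ uses more than $k_{j+1}$ centers. In particular $\Delta_j>0$, and $\sum_j\Delta_j\le N$.

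A solution with one center contributes only the cluster $X$. Consider a step $j$ with $k_j\ge2$. For a center $c$ of $\sigma_j$, let $w(c)$ be the size of its cluster and $s(c)$ its distance to the nearest other center. For a set $R$ of centers, let $\mathrm{load}(R)$ be the norm of a vector with $w(c)$ entries equal to $s(c)$ for each $c\in R$.

**Lemma 1.** *If $\mathrm{load}(R)\le255b_j$, then $|R|\le2\Delta_j$.*

*Proof.* Properly two-color a minimum spanning tree of the centers. Every center $c$ has a tree neighbor at distance $s(c)$. Choose a color containing at least half of $R$. Close the members of $R$ of that color, sending each of their clusters to such a neighbor. The new solution has cost at most $b_j+\mathrm{load}(R)\le256b_j$ and at most $k_j-|R|/2$ centers. ∎

We bound loads by the following observation, valid for $\lambda\ge1$ because $\lambda^{1/z}\le\lambda$.

(∗) If a nonnegative vector $u$ has at least $w(c)/\lambda$ entries of size at least $s(c)$ for each $c\in R$, in disjoint positions, then $\mathrm{load}(R)\le\lambda\|u\|$.

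**Faults.** Call $x$ a *fault* of $c$ if either

- $\sigma_j(x)=c$ and $d(x,c)\ge s(c)/10$, or
- $\sigma_j(x)\ne c$ and $d(x,c)<3s(c)/10$.

If $c$ has no fault, its cluster $C$ satisfies $\mathrm{diam}(C)<s(c)/5<d(C,X\setminus C)$. Sets with $\mathrm{diam}(C)<d(C,X\setminus C)$ cannot cross (cf. Balcan et al., 2008). Indeed, points $x\in C\cap C'$, $y\in C\setminus C'$ and $y'\in C'\setminus C$ would give $d(x,y)<d(x,y')<d(x,y)$. Over all steps, these clusters and $X$ therefore account for fewer than $2N$ sets.

Let $U_j$ be the set of centers of $\sigma_j$ that have a fault. It remains to show $\sum_j|U_j|\le112N$.

Every fault $x$ of $c$ satisfies $10\,d(x,\sigma_j(x))\ge s(c)$. The open balls of radius $3s(c)/10$ about the centers are disjoint, so a point is a fault of at most two centers. The vector listing each value $10\,d(x,\sigma_j(x))$ twice has norm at most $20b_j$. It follows that
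$$\|(s(c))_{c\in U_j}\|\le20b_j.\tag{2}$$
Call $c$ *diffuse* if it has more than $w(c)/10$ faults. Applying (∗) to the same vector shows that the diffuse centers have load at most $200b_j$. By Lemma 1 there are at most $2\Delta_j$ of them.

**Pairing.** Join each $c\in U_j$ to a nearest other center, and take a maximal matching among these edges. Every unmatched member of $U_j$ has chosen a matched neighbor. Pair up unmatched members that chose the same neighbor, leaving at most one for each matched center.

Together with the matching, this gives at least $|U_j|/4$ disjoint pairs of centers. The distance $D$ within each pair is at most $2s(c)$ for one of its members $c\in U_j$. By (2), the vector of pair distances has norm at most $40b_j$.

Discard the at most $2\Delta_j$ pairs that contain a diffuse center. From each remaining pair, *select* a member $c$ whose cluster is no larger than its partner's, and write $w=w(c)$. The *type* of $c$ is the least integer $t$ with $(3/2)^t>1.1w$. Thus $t\ge1$ and $(3/2)^t\le1.65w$.

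The *core* of a center is its cluster with its faults removed. Both cores of the pair have at least $0.9w$ points. Let $r_t(x)$ be the least radius of a closed ball about $x$ containing at least $(3/2)^t$ data points. This radius does not depend on $j$. For $x$ in the core of $c$,
$$s(c)/5<r_t(x)\le1.2D.\tag{3}$$
For the first inequality, every point within $s(c)/5$ of $x$ lies in the cluster of $c$ or is a fault of $c$, so there are at most $1.1w$ such points. For the second, both centers have $s\le D$. Hence the ball of radius $1.2D$ about $x$ contains both cores, and so at least $1.8w$ points.

**Young centers.** Say that $(x,t)$ is *used* at step $j$ if $x$ lies in the core of a selected center of type $t$. The use is *fresh* if $(x,t)$ was not used at any step $i\le j-t$. Each $(x,t)$ has at most $t$ fresh uses.

Call a selected center *young* if at least half of the uses in its core are fresh, and *old* otherwise. A young center of type $t$ accounts for at least $0.45w\ge(3/2)^t/4$ fresh uses. If $Y_j$ is the number of young centers at step $j$, then
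$$\sum_jY_j\le\sum_{t\ge1}4Nt\,(2/3)^t=24N.$$

**Old centers.** Let $u_{i,t}(x)=r_t(x)$ if $(x,t)$ is used at step $i$, and $0$ otherwise. By (3), each pair contributes at most $(3/2)^t$ entries to $u_{i,t}$, each at most $1.2D$. So $\|u_{i,t}\|\le48(3/2)^tb_i$.

Put $u=\sum_{t\ge1}\sum_{i\le j-t}u_{i,t}$. By (3), each old center $c$ at step $j$ has at least $0.45w(c)$ core points with $5u(x)>s(c)$. By (∗), the old centers have load at most
$$12\|u\|\le12\sum_{t\ge1}48\,(3/2)^t\cdot2\cdot257^{-t}\,b_j<7b_j .$$
By Lemma 1 there are at most $2\Delta_j$ of them.

Counting the pairs gives $|U_j|/4\le2\Delta_j+2\Delta_j+Y_j$. Therefore $\sum_j|U_j|\le4(4N+24N)=112N$. ∎

### A.2 Proof of Theorem 2

Each $a_k$ is positive because $k<N$. Put $b_j=(1+1/p)\alpha^j$. Since $\alpha^p=2p+2$, induction and (1) give
$$\mathrm{cost}(\sigma_j)\le\alpha^j+2(1+1/p)\alpha^{j-p}=b_j .$$
If $k$ has level $j$, then $|\sigma_j|\le k$ and $b_j<\beta_pa_k\le\rho\beta_p\mathrm{OPT}_k$. This proves the price bound.

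Since $\beta_p\le8$, we also have $b_j\le8\rho\,\mathrm{OPT}_{|\sigma_j|}$. Theorem 1 then bounds the number of nodes by
$$114N\left\lceil\frac{p\ln(2056\rho)}{\ln(2p+2)}\right\rceil+N+1 .$$

Finally, the clusters from one residue class, together with $X$ and the singletons, form a laminar family. The strict supersets of any node within that family form a chain, and only the smallest of them can be a parent. Each node thus has at most $p$ parents. ∎

## B Proof of Theorem 3

Both parts use the same point set. Given $m$ and a small $\delta>0$, let $X=[n_1]\times\dots\times[n_m]$, where
$$n_j\ge\delta^{-m-1}n_1\cdots n_{j-1}.$$
A *$j$-line* is a set of $n_j$ points that agree outside coordinate $j$. The $j$-lines partition $X$ into $k_j=N/n_j$ blocks.

### B.1 Part (a)

Let $m=p+1$, $\delta<1/m^2$, $r_i=\alpha_p^{\,i-1}$ and $d(x,y)=\sum_{i:x_i\ne y_i}r_i$. Embed $X$ isometrically in $M=F=\ell_\infty^N$, where the radius of a finite set is half its diameter.

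The $j$-lines have diameter $r_j$. So a DAG of price less than $\alpha_p$ contains a partition into at most $k_j$ blocks, each of diameter less than
$$\alpha_pr_j=r_j+\alpha_p^{-p}r_j\le r_j+r_1 .$$
Such a block is constant in every coordinate above $j$. If it has more than $n_1\cdots n_{j-1}$ points, two of them differ in coordinate $j$. By the diameter bound, these two agree everywhere else. Every other point of the block differs from one of them in coordinate $j$, so the whole block lies in a $j$-line.

The smaller blocks cover at most $\delta N$ points. Thus at least $(1-m\delta)N$ points $x$ lie in $m$ non-singleton nodes that pairwise meet only in $x$. Each of these nodes contains a different parent of $\{x\}$. The average number of parents is at least $(1-m\delta)m>p$. ∎

### B.2 Part (b)

Let $\gamma=5\varepsilon$ and $r_i=(1+\gamma)^{i-1}$. Let $m$ be the largest integer with $r_m^2\le1/(12\gamma)$, so that $m\ge\frac1{10\varepsilon}\ln\frac1{60\varepsilon}$. Embed $x$ as $(r_1e_{x_1},\dots,r_me_{x_m})$, where the $e_a$ are standard basis vectors.

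All points of a $j$-line are at distance $r_j$ from the vector obtained by setting their $j$th component to zero. So a DAG of price at most $1+\varepsilon$ contains a partition $\mathcal H_j$ with at most $k_j$ blocks and cost at most $(1+\varepsilon)N^{1/z}r_j$. By the power mean inequality, the mean distance from a point to its center is at most $(1+\varepsilon)r_j$.

**Most points lie on the line of their block.** Projecting a center onto the convex hull of $X$ increases no distance to $X$. We may therefore write each center as $c=(r_1\pi_1,\dots,r_m\pi_m)$, with probability vectors $\pi_i$. Then
$$d(x,c)^2\ge\sum_ir_i^2\,(1-\pi_i(x_i))^2 .$$
Give the block a $j$-line whose fixed coordinates maximize the respective $\pi_i$. Write $\ell_j(x)$ for the line given to the block containing $x$.

Call $x$ *exceptional* if the center of its block has $\pi_i(x_i)>\delta$ for all $i\ge j$. There are at most $k_jn_1\cdots n_{j-1}\delta^{-m}\le\delta N$ exceptional points. Any other point has $\pi_i(x_i)\le\delta$ for some $i\ge j$, and so $d(x,c)\ge(1-\delta)r_j$.

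If such a point lies off $\ell_j(x)$, then in fact $d(x,c)\ge(1-\delta)(1+\gamma)r_j$. For $i>j$ this is immediate. For $i=j$, some other coordinate has $\pi_{i'}(x_{i'})\le1/2$, which adds at least $1/4\ge3\gamma r_j^2$ to the squared distance.

If $\eta N$ points lie off their lines, it follows that
$$(1-\delta)\big(1-\delta+\gamma(\eta-\delta)\big)\le1+\varepsilon .$$
As $\varepsilon/\gamma=1/5$, a sufficiently small $\delta$ ensures $\eta+\delta\le1/4$.

Call $j$ *good for $x$* if $x\in\ell_j(x)$ and the block of $x$ in $\mathcal H_j$ is not a singleton. There are at most $k_j\le\delta N$ singleton blocks. So the numbers $g(x)$ of good indices satisfy $G:=\sum_xg(x)\ge3mN/4$.

**Counting parents.** Let $P(x)$ be the number of parents of $\{x\}$, and let $\mu(x,y)=|\{j:x\in\ell_j(y)\}|$. Choose a point $y\ne x$ from each parent of $\{x\}$. If $j$ is good for $x$, the block of $x$ contains a chosen $y$, and then $x\in\ell_j(y)$. Hence
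$$g(x)\le P(x)+\sum_{y\ne x}(\mu(x,y)-1)_+ .\tag{4}$$

For fixed $y$, the lines $\ell_1(y),\dots,\ell_m(y)$ have distinct directions. Their point–line incidence graph is a forest, since a cycle would change some coordinate exactly once. Thus $\sum_x(\mu(x,y)-1)_+\le m-1$. The term $x=y$ is at least $g(y)-1$, so the other terms sum to at most $m-g(y)$.

Summing (4) over $x$ gives $G\le\sum_xP(x)+mN-G$. Therefore $\sum_xP(x)\ge mN/2$. ∎

## C Proof of Theorem 4

### C.1 The Case $z=\infty$

Let $m$ be the largest integer below $1/(3\varepsilon)$. Take $T$ copies of $\{a_1,\dots,a_m,b_1,\dots,b_m\}$, so that $N=2mT$. Within a copy, set $d(a_i,b_l)=1+(i+l-1)/(2m)$. Set all other distances to 2. This is a metric, which we embed in $M=F=\ell_\infty^N$.

Fix $j\in[m]$ and $k=N-Tj$. Using the pairs with $i+l=j+1$ and singletons elsewhere gives diameter $1+j/(2m)$. A $(1+\varepsilon)$-optimal partition therefore has diameter less than $1+(j+1)/(2m)\le2$. Its blocks are singletons and pairs $\{a_i,b_l\}$ with $i+l\le j+1$.

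It needs at least $Tj$ pairs, so in every copy it matches all of $a_1,\dots,a_j$ to all of $b_1,\dots,b_j$. Summing indices shows that each pair has $i+l=j+1$. Over all $j$, the DAG contains at least $Tm(m+1)/2=\Omega(N/\varepsilon)$ pairs. ∎

### C.2 A Rigid Family of Pairs and Triples

For finite $z$, we build a family $\mathcal E$ of pairs and triples, and then make its members the cheapest clusters. The construction uses three known ingredients: expanders, induced matchings of the hypercube (see Fox et al., 2017), and the variable rings from the hardness proof for three-dimensional matching (Garey and Johnson, 1979).

Fix $m$ and a large $\nu\ge m$. Let $V=\{0,1\}^\nu$ and $n=2^\nu$. Let $\Gamma$ be a 3-regular graph on $V$ in which every set $S$ with $|S|\le n/2$ has at least $|S|/10$ boundary edges. Such graphs exist for all large even $n$ (Bollobás, 1988).

For $j\in[m]$, put
$$V_j=\Big\{v\in V:\sum_{l\ne j}v_l\text{ is even}\Big\}.$$
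Then $|V_j|=n/2$, and flipping coordinate $l$ keeps a member of $V_j$ in $V_j$ exactly when $l=j$.

For $v\in V$ and $i\in[m]$, take variables $t_{v,i},o_{v,i},q_{v,i}\in\{0,1\}$. With $t_{v,m+1}=q_{v,m+1}=0$, consider the integer equations
$$t_{v,i}=t_{v,i+1}+o_{v,i},\qquad q_{v,i}=q_{v,i+1}+\mathbf 1[v\in V_i]\,o_{v,i},\tag{5}$$
$$t_{v,i}=t_{v',i}\quad\text{for each edge }vv'\text{ of }\Gamma.\tag{6}$$
If (5) holds at $v$ and $\sum_it_{v,i}=j\ge1$, then $v$ is in *state $j$*:
$$t_{v,i}=\mathbf 1[i\le j],\qquad o_{v,i}=\mathbf 1[i=j],\qquad q_{v,i}=\mathbf 1[i\le j,\ v\in V_j].$$
Each equation says that exactly one of at most three literals is true. These are the negation of its left side and the variables on its right side.

The dataset $X$ has three kinds of points.

1. **Ring points.** Each variable has a cycle of 100 points, whose consecutive pairs are called *links*. Even links represent the variable and odd links its negation. To *attach* a point to a literal, add it as a third point to a link representing that literal.
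2. **Equation points.** Each equation has one point, attached to each of its literals.
3. **Controlled points.** A point *controlled* by a literal is attached to the negation of that literal. Each $(v,i)$ has six such points:
   - two controlled by $t_{v,i}$, which form a pair;
   - two controlled by $\neg q_{v,i}$, which form a pair;
   - two *cube points* $(v,i,1)$ and $(v,i,2)$, controlled by $q_{v,i}$.

For fixed $(i,a)$, the points $(v,i,a)$ form a *cube*. Two of them form a *cube pair of direction $l$* if their vertices differ exactly in coordinate $l$.

Each variable receives at most seven attachments, which we place on pairwise disjoint links. Let $\mathcal E$ consist of all links, including their attached points, and all the pairs of controlled points just described. We have $300mn\le N\le310mn$. Put $k_j=(151m+j)n$.

**Lemma 2.** *For each $j\in[m]$, some $k_j$ members of $\mathcal E$ partition $X$. There is also an absolute constant $c>0$ with the following property. Suppose a partition $\mathcal H$ has $\big||\mathcal H|-k_j\big|\le cn$, and at most $cn$ points lie in blocks outside $\mathcal E$. Then $\mathcal H$ contains at least $jn/4$ cube pairs of direction $j$.*

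*Proof.* Put every vertex in state $j$ and take the $150mn$ links of true literals. These are disjoint and cover everything except the points controlled by true literals. There are $2jn+2mn$ such points. Cover them by their pairs, using direction $j$ in the cubes. This gives $k_j$ blocks.

Now let $\mathcal H$ be as stated, and write $E=cn$. All implicit constants below are absolute. Call a ring *proper* if all its points lie in blocks from $\mathcal E$. In a proper ring, $\mathcal H$ uses exactly the even links or exactly the odd links, which defines the value of the variable. Give the other variables arbitrary values.

Call a non-ring point *sound* if its block is in $\mathcal E$ and all rings to which it is attached are proper. There are $O(E)$ improper rings and $O(E)$ unsound points. An equation holds whenever its point is sound. A sound controlled point lies in a pair of controlled points exactly when its literal is true. Counting blocks, and noting that the terms for $q_{v,i}$ and $\neg q_{v,i}$ sum to a constant, we obtain
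$$|\mathcal H|=151mn+\sum_{v,i}t_{v,i}\pm O(E).$$

Let $\tau_i$ be a majority value of $t_{v,i}$ over $v$. Only $O(E)$ of the equations (6) fail. By expansion, only $O(E)$ pairs $(v,i)$ have $t_{v,i}\ne\tau_i$. Hence $n\,|j-\sum_i\tau_i|=O(E)$, which forces $\sum_i\tau_i=j$ when $c$ is small.

Call $v$ *good* if $t_{v,i}=\tau_i$ for all $i$, its equations (5) hold, and its controlled points are sound. Good vertices are in state $j$. For small $c$, at most $n/8$ vertices are not good.

Fix one of the $2j$ cubes with $i\le j$. At least $3n/8$ of its points belong to good vertices of $V_j$, and each of these lies in a cube pair of $\mathcal H$. If the direction of that pair is not $j$, the partner's vertex lies outside $V_j$, and so it cannot be good. At most $n/8$ points have such partners. The cube therefore contains at least $n/8$ pairs of direction $j$. ∎

### C.3 Realizing the Family by Distances

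Write $\phi(C)=\min_{f\in F}\sum_{x\in C}d(x,f)^z$, so that $\mathrm{cost}(\mathcal H)^z=\sum_{C\in\mathcal H}\phi(C)$.

**Lemma 3.** *For every finite $z\ge1$, there are an instance on $X$, Euclidean if $z=2$, and absolute constants $A,B,\xi>0$ such that*
$$\phi(C)=A|C|-B\quad(C\in\mathcal E),\qquad \phi(C)\ge A|C|-B+\xi|C|\quad(\emptyset\ne C\notin\mathcal E).$$

*Proof.* **General $z$.** Let $F$ consist of one new point for each $e\in\mathcal E$, at distance $(9-6/|e|)^{1/z}$ from the members of $e$. Set all other distances in $X\cup F$ to $10^{1/z}$. All distances are within a factor 2 of one another, so this is a metric. Serving $C$ from the center of $e$ contributes
$$9|C|-6+|C\setminus e|+6|e\setminus C|/|e| .$$
The last two terms vanish if $C=e$. Otherwise they sum to at least $\max(1,|C|-3)\ge|C|/4$. Take $A=9$, $B=6$ and $\xi=1/4$.

**Euclidean $z=2$.** Call two points *adjacent* if some member of $\mathcal E$ contains both. Two members share at most one point.

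The only triangles of adjacent points are the triples of $\mathcal E$. To see this, note that adjacency among non-ring points is bipartite. A ring point is adjacent only to its two ring neighbors and to at most one attached point, and that point is attached to this ring only once.

It follows that four points span at most four adjacent pairs. By averaging over four-point subsets when $|C|\ge4$, any $C\notin\mathcal E$ with $|C|\ge3$ has at most two thirds of its pairs adjacent.

For $x\ne y$, set $W(x,y)=7$ if $\{x,y\}\in\mathcal E$, and $W(x,y)=6$ if $x$ and $y$ lie in a triple of $\mathcal E$. All other entries are 0. Let $h(C)=|C|^{-1}\sum_{x,y\in C}W(x,y)$. Then $h(C)=5|C|-3$ for $C\in\mathcal E$.

For $C\notin\mathcal E$, we have $h(C)=0$ if $|C|=1$, $h(C)\le6$ if $|C|=2$, and $h(C)\le\frac{14}3(|C|-1)$ otherwise. In each case,
$$h(C)\le5|C|-3-|C|/3 .$$

Let $\theta=10^{-3}$, and let $W_1$ be $W$ with the entries of cube pairs set to zero. Its row sums are at most 36, so $K_1=I+2\theta W_1$ is positive definite. Let $K_2(x,y)=(14\theta)^r$ for points of the same cube at Hamming distance $r$, and let $K_2$ agree with $I$ elsewhere. On each cube, $K_2$ is a tensor power of a positive definite $2\times2$ matrix.

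Hence $K=(K_1+K_2)/2$ is the Gram matrix of distinct unit vectors, which we take as the data. For adjacent points, $K(x,y)=\theta W(x,y)$. For other distinct points, $0\le K(x,y)\le98\theta^2$. The best center of a cluster is its centroid, so
$$\phi(C)=|C|-\frac1{|C|}\sum_{x,y\in C}K(x,y)\ge|C|-1-\theta h(C)-98\theta^2|C| .$$
For $C\in\mathcal E$ we have exactly $\phi(C)=|C|-1-\theta h(C)$. Take $A=1-5\theta$, $B=1-3\theta$ and $\xi=\theta/5$. ∎

### C.4 Completing the Proof

Let $\mathcal D$ have price at most $1+\varepsilon$ on this instance. Lemmas 2 and 3 give $\mathrm{OPT}_{k_j}^z\le AN-Bk_j$. Take a $(1+\varepsilon)$-optimal partition $\mathcal H_j\subseteq\mathcal D$ with at most $k_j$ blocks. Let $S_j$ be the number of points in its blocks outside $\mathcal E$. For $\varepsilon\le1/z$, Lemma 3 gives
$$B(k_j-|\mathcal H_j|)+\xi S_j\le\big((1+\varepsilon)^z-1\big)AN=O(z\varepsilon mn).$$

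Choose $m=\lfloor c'/(z\varepsilon)\rfloor$ for a sufficiently small absolute constant $c'$. Then Lemma 2 applies to every $\mathcal H_j$. Cube pairs of different directions are different sets, so
$$|\mathcal D|\ge\sum_{j=1}^m\frac{jn}4\ge\frac{mN}{2480}=\Omega\Big(\frac N{z\varepsilon}\Big).$$
Increasing $\nu$ makes $N$ arbitrarily large. ∎
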